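\documentclass[aps,pra,amsmath,amsfonts,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\def\DD{\mathcal{D}}
\def\HH{\mathcal{H}}
\def\KK{\mathcal{K}}
\def\CC{\mathcal{C}}
\def\QQ{\mathcal{Q}}
\def\PP{\mathcal{P}}
\def\eps{\epsilon}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Painlev\'e III growth rate for the generating function of the one-dimensional supersymmetric non-linear sigma model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ran\c con and Balog found the generating function of the zero-dimensional unitary sigma model for an arbitrary source, and asked for its counterpart in one dimension with a constant source. We solve this problem for a long wire, defined by its transfer operator. The sources covered are all those describing the mean squared modulus of a ratio of two spectral determinants at non-real energies, together with a complex neighborhood of them. We prove that the generating function is exponential in the length, up to an exponentially small relative error, and we give the rate exactly in terms of two matched solutions of the radial sinh-Gordon (Painlev\'e III) equation. The known spectral form factor of the wire is contained in one Taylor coefficient of this rate.
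\end{abstract}

\maketitle

\section{Introduction}

The universal properties of a disordered conductor without time-reversal symmetry are described by Efetov's non-linear sigma model, whose field $Q$ is a $4\times4$ supermatrix \cite{Efetov}. Most exact results concern the physical source $J=\gamma\Lambda/2$, with $\Lambda=\diag(1,1,-1,-1)$, which preserves a $U(1|1)\times U(1|1)$ supersymmetry. Ran\c con and Balog \cite{RB} treated a general source in zero dimensions. In terms of three invariants $I_F$, $I_B$ and $i_1$, recalled below, their result is
\begin{equation}
\int\DD Q\,e^{\Str(JQ)}=e^{-I_B}\left(\cosh I_F+\cosh\Theta\,\sinh I_F\right),\qquad
\cosh\Theta=\frac{I_F^2+I_B^2-i_1}{2I_FI_B}.
\label{eq_0d}
\end{equation}
An exact formula cannot be sharpened, so the natural question is how far exact solvability extends. The wire with a constant source is proposed as an open problem at the end of Ref.~\cite{RB}.

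The wire is governed by a transfer operator \cite{EL}. At the physical source, its zero mode depends on two radial variables only, and Skvortsov and Ostrovsky expressed it through Bessel functions \cite{SO}. This led to the forward scattering peak and the two-level correlations of a long wire \cite{MMA,Mi,MM}. Khalaf and Ostrovsky constructed the zero mode for any number of replicas, and with it all local correlation functions \cite{KO}. These works use the unbroken supersymmetry, which fixes the leading eigenvalue at zero. The recent solutions of multichannel white-noise models \cite{FL,Gr} give Lyapunov exponents, that is, averaged logarithms rather than averaged ratios of determinants. For a general source the transfer problem consists of five coupled partial differential equations with an unknown eigenvalue. To our knowledge it has not been solved.

Here we construct its leading eigenfunction. For $I_F,I_B>0$ and $i_1\le0$, we prove that the generating function of a wire of length $L$ behaves as $e^{Lw}$, with
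\begin{equation}
w=I_F\cosh\theta_F(I_F)-I_B\cosh\theta_B(I_B).
\label{eq_w}
\end{equation}
The functions $\theta_F$ and $\theta_B$ solve the radial sinh-Gordon equation. The first is regular at the origin, and the second is a decaying solution of the McCoy--Tracy--Wu family \cite{MTW}. They are matched across a jump equal to the angle $\Theta$ of Eq.~\eqref{eq_0d}.

The eigenfunction is bilinear in solutions of two linear problems. This form was suggested by the zero mode of Ref.~\cite{SO} and by the classical integrability of a particle on a symmetric space in a linear potential \cite{RS}. The linear problems are of the usual isomonodromic type \cite{FN}. To show that the eigenvalue is the leading one, although the superintegral has no positive weight, we find a Lorentz cone adapted to the transfer equations. We then use a maximum principle for systems, in the spirit of Ref.~\cite{We}.

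Section \ref{sec_def} defines the model and derives the transfer equations. Section \ref{sec_calc} states and proves the result. Section \ref{sec_old} extracts known limits and corrections to them, and Section \ref{sec_disc} lists what remains open. Two algebraic steps are placed in the appendices.

\section{Generating function of the wire: definition and symmetries\label{sec_def}}

\subsection{Definition}

We use the conventions of Ref.~\cite{RB}. The field $Q$ is conjugate to $\Lambda$ and ranges over $U(1,1|2)/U(1|1)\times U(1|1)$. Its indices are advanced or retarded ($A,R$) and fermionic or bosonic ($F,B$), and the supertrace counts $FF$ entries with a plus sign. The underlying ordinary manifold $M_0=S^2\times H^2$ consists of the matrices $Q_0$ with blocks
\begin{equation}
(Q_0)_{FF}=\begin{pmatrix}y&s_F\\ s_F^*&-y\end{pmatrix},\qquad
(Q_0)_{BB}=\begin{pmatrix}x&s_B\\ -s_B^*&-x\end{pmatrix},
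\end{equation}
where $x\ge1$, $|y|\le1$, $|s_F|^2=1-y^2$ and $|s_B|^2=x^2-1$. We write $o$ for the point $x=y=1$, and
\begin{equation}
d=x-y,\qquad s=s_B^*s_F,\qquad |s|^2=d^2-(xy-1)^2 .
\end{equation}
Near $o$, the function $d$ is comparable to the squared distance to $o$.

Let $\Delta$ be the invariant Laplacian, and set $2\Gamma(F,G)=\Delta(FG)-F\Delta G-G\Delta F$. In our normalization,
\begin{equation}
\Delta Q=0,\qquad \Gamma\big(\Str J_1Q,\Str J_2Q\big)=\Str(J_1J_2-J_1QJ_2Q).
\label{eq_Gamma}
\end{equation}
The wire has free ends and action $\int_0^L[\frac18\Str(\partial Q)^2-\Str(JQ)]$. Its generating function is defined, as usual \cite{Efetov,EL}, by
\begin{equation}
Z_L[J]=\int\DD Q\;\big(e^{L\HH}1\big)(Q),\qquad \HH=\Delta+\Str(JQ).
\label{eq_ZL}
\end{equation}

Conjugating $J$ by $U(1,1|2)$ does not change $Z_L$, and we take $J=\diag(l_F^A,l_B^A,l_F^R,l_B^R)$ throughout. Put
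\begin{equation}
I_F=l_F^A-l_F^R,\quad I_B=l_B^A-l_B^R,\quad \delta_A=l_F^A-l_B^A,\quad \delta_R=l_B^R-l_F^R,\quad b=\delta_A+\delta_R=I_F-I_B .
\end{equation}
Then $\Str J=\delta_A-\delta_R$, the third invariant is $i_1=(\Str J)^2$, and
\begin{equation}
\delta_A\delta_R=I_FI_B\sinh^2(\Theta/2).
\label{eq_dd}
\end{equation}
Since $\Str Q=0$, sources matter only modulo the identity. We work on the set
\begin{equation}
\PP=\{J:\ I_F>0,\ I_B>0,\ \Str J\in i\mathbb R\},
\end{equation}
where $\delta_R=\delta_A^*$ and we may take $\Theta\ge0$. Its points with $\Theta=0$ are the physical sources, $I_F=I_B=\gamma$.

In random matrix language, $\PP$ describes $\langle|\det(z_F-H)/\det(z_B-H)|^2\rangle$ for two arbitrary points of the upper half-plane. Here ${\rm Im}\,z_{F,B}=I_{F,B}/2$ and $|\re(z_F-z_B)|=|\Str J|/2$, so that $\Theta$ is the hyperbolic distance from $z_F$ to $z_B$. The proofs do not use this interpretation.

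\subsection{Convergence\label{sec_conv}}

Assume $\re I_B>0$. Write $Q=g_0e^{\xi}\Lambda e^{-\xi}g_0^{-1}$, with $g_0\in U(2)\times U(1,1)$ and $\xi$ an odd matrix anticommuting with $\Lambda$. Expansion in $\xi$ identifies superfunctions with sections of a homogeneous Hermitian bundle over $M_0$. By invariance, $\Delta$ is a polynomial in the covariant derivative $\nabla$ with parallel coefficients. Its second-order part is the Laplacian of $M_0$ plus terms that raise the degree in $\xi$. Likewise, $\Str(JQ)$ equals
\begin{equation}
V=I_Fy-I_Bx
\end{equation}
plus degree-raising terms of size $O(x)$.

Give the component of degree $p$ the weight $\varepsilon^p$ in the $L^2$ norm. For small $\varepsilon$ the degree-raising terms are relatively small, and
\begin{equation}
-\re\langle\Psi,\HH\Psi\rangle\ge\tfrac12\|\nabla\Psi\|^2+\tfrac12\re I_B\,\|x^{1/2}\Psi\|^2-C\|\Psi\|^2 .
\end{equation}
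The form is thus closed and sectorial. Its domain is independent of $J$ and compactly embedded in $L^2$. It follows that $\HH$ has compact resolvent, generates a holomorphic semigroup, and is a holomorphic family of type (B) in $J$ \cite[Chaps.~VI, VII, IX]{Kato}.

Since $\nabla\log x$ is bounded, the same estimate holds in $L^2(x^N)$ for every real $N$. The semigroup maps this space into its form domain, hence into $L^2(x^{N+1})$. By iteration and local elliptic estimates, $e^{L\HH}1$ and all eigenfunctions are smooth and decay faster than any power of $x$, together with their derivatives. So Eq.~\eqref{eq_ZL} is well defined for $L>0$. The bilinear form $(\Phi,\Psi)=\int\DD Q\,\Phi\Psi$ is bounded on $L^2$, and $\HH$ is symmetric for it.

\subsection{Symmetries and transfer equations}

\subsubsection{Reduction to five components}

Efetov's parametrization is $Q=uQ_0u^{-1}$, with $u=\diag(u_A,u_R)$ and
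$u_{A,R}=\exp\left(\begin{smallmatrix}0&\eta_{A,R}\\ \bar\eta_{A,R}&0\end{smallmatrix}\right)$.
This map is smooth everywhere and is a coordinate system where $d>0$. Put
\begin{equation}
n=\bar\eta_A\eta_A,\qquad m=\bar\eta_R\eta_R,\qquad \chi=s\,\bar\eta_A\eta_R-s^*\,\bar\eta_R\eta_A,
\end{equation}
so that $\chi^2=2|s|^2nm$. Matrix multiplication gives
\begin{equation}
\begin{gathered}
X\equiv Q^{AA}_{BB}=x+dn,\qquad Y\equiv Q^{AA}_{FF}=y+dn,\qquad X'\equiv-Q^{RR}_{BB}=x+dm,\qquad -Q^{RR}_{FF}=y+dm,\\
G\equiv-Q^{AR}_{BB}Q^{RA}_{BB}=(x^2-1)(1+n+m)+(x^2-y^2)nm-\chi .
\end{gathered}
\label{eq_entries}
\end{equation}
In particular, $\Str(JQ)=V+d(\delta_An+\delta_Rm)$.

The operator $\HH$ and the function $1$ are invariant under conjugation by diagonal unitary matrices. They are also invariant under supertransposition, which acts as $\eta\to-\bar\eta$, $\bar\eta\to\eta$, $s_F\to s_F^*$, $s_B\to-s_B^*$. From now on we restrict $\HH$ to functions with these two invariances. The smooth ones have the form
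\begin{equation}
\Psi=\psi_0+\psi_An+\psi_Rm+k\chi+\psi_2\,nm .
\label{eq_five}
\end{equation}
By Whitney's theorem on even functions \cite{Wh}, the five coefficients are smooth functions of $(x,y)$ on the closed strip $x\ge1$, $|y|\le1$. At $o$ one has $Q=\Lambda$ for all $u$, so $\psi_A$, $\psi_R$ and $\psi_2$ are $O(d)$ there.

\subsubsection{Transfer equations}

Let $\ell_z=\partial_z(z^2-1)\partial_z$. On functions $F(x,y)$ the Laplacian reduces to the radial operator $\Delta F=d\,(\ell_x-\ell_y)(F/d)$ \cite{Efetov,EL}. Radial and angular directions are orthogonal, so $\Gamma(F,n)=\Gamma(F,m)=\Gamma(F,\chi/|s|)=0$. Equation \eqref{eq_Gamma} gives
\begin{equation}
\Delta X=\Delta X'=0,\qquad \Gamma(X,X')=G,\qquad \Delta G=2(1+XX').
\end{equation}
Insert Eq.~\eqref{eq_entries} in these identities, using $\Delta d=0$, $\Delta x=-2(xy-1)/d$, $\Delta x^2=6x^2-2-4x(x^2-1)/d$ and $\Delta(x^2-y^2)=2d^2$. They become, in the same order,
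\begin{equation}
\Delta n=\Delta m=\frac{2(xy-1)}{d^2},\qquad \Gamma(n,m)=-\frac{\chi}{d^2},\qquad
\Delta\chi=-\frac{4|s|^2}{d^2}-\frac{2(x+y)}{d}\chi .
\end{equation}

For a number $\lambda$, define
\begin{equation}
\begin{gathered}
T=\ell_x-\ell_y+V-\lambda,\qquad \KK=d\,T-2(x^2-1)\partial_x-2(y^2-1)\partial_y=d^2\,T\,d^{-1},\\
\KK_1=\KK+2d(x\partial_x-y\partial_y)-2(x+y).
\end{gathered}
\end{equation}
With $\phi_2=\psi_2/d$, the equation $\HH\Psi=\lambda\Psi$ reads
\begin{subequations}\label{eq_sys}
\begin{align}
d\,\KK\psi_0+2(xy-1)(\psi_A+\psi_R)-4|s|^2k&=0,\label{eq_E0}\\
\KK\psi_{A,R}+2(xy-1)\phi_2+\delta_{A,R}\,d^2\psi_0&=0,\label{eq_EA}\\
\KK_1k-2\phi_2&=0,\label{eq_Ek}\\
T\phi_2+\delta_A\psi_R+\delta_R\psi_A&=0.\label{eq_E2}
\end{align}
\end{subequations}
We call a solution \emph{admissible} if the five coefficients in Eq.~\eqref{eq_five} are smooth and rapidly decaying on the closed strip, and $\psi_A,\psi_R,\psi_2$ vanish at $o$. Every eigenfunction gives an admissible solution.

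For an admissible solution, Eq.~\eqref{eq_Ek} shows that $\phi_2$ is smooth at $o$, with $\phi_2(o)=-2k(o)$. Dividing Eq.~\eqref{eq_E0} by $d^2$ and approaching $o$ along $xy=1$ gives $(b-\lambda)\psi_0(o)=4k(o)$. Therefore
\begin{equation}
2\phi_2(o)=(\lambda-b)\,\psi_0(o).
\label{eq_origin}
\end{equation}

\subsubsection{Integration}

For a smooth, rapidly decaying superfunction of the form \eqref{eq_five}, one has the Efetov--Wegner formula
\begin{equation}
\int\DD Q\,\Psi=\psi_0(o)+\int_1^\infty\!{\rm d}x\int_{-1}^1\!{\rm d}y\;\frac{\psi_2}{d^2}.
\label{eq_int}
\end{equation}
To obtain it, split the integral with a smooth cutoff function of $d/\varepsilon$, noting that $d=-\str Q^{AA}$ is a smooth superfunction. The Berezinian of Efetov's coordinates is proportional to $d^{-2}$ \cite{Efetov}, so the outer part tends to a multiple of the second term. In the inner part, use the rational coordinates of Ref.~\cite{RB}, whose measure is flat, and rescale all of them by $\sqrt\varepsilon$. The measure is unchanged, so this part tends to a multiple of $\Psi(\Lambda)$. Taking $\Psi=e^{\Str(JQ)}$ and comparing with Eq.~\eqref{eq_0d} shows that both constants equal one.

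\section{Calculation of the growth rate\label{sec_calc}}

\subsection{Explicit form}

A dot denotes $I\partial_I$. Consider the equation
\begin{equation}
\ddot\theta=2I\sinh\theta .
\label{eq_sG}
\end{equation}
In the variable $\rho=\sqrt{8I}$ it reads $\theta''+\theta'/\rho=\sinh\theta$. We look for a real solution $\theta_F$ on $(0,I_F]$, bounded at $0$, and a real solution $\theta_B$ on $[I_B,\infty)$, vanishing at infinity, such that
\begin{equation}
\theta_B(I_B)-\theta_F(I_F)=\Theta,\qquad \dot\theta_B(I_B)=\dot\theta_F(I_F).
\label{eq_match}
\end{equation}

\medskip\noindent\textbf{Theorem.} \emph{For every $J\in\PP$, this boundary problem has exactly one solution. With $w$ given by Eq.~\eqref{eq_w}, there are $\mathcal A>0$ and $c>0$, depending on $J$, such that}
\begin{equation}
Z_L[J]=\mathcal A\,e^{Lw}\left(1+O(e^{-cL})\right),\qquad L\to\infty .
\label{eq_main}
\end{equation}
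\emph{For $\Theta>0$ one has $\mathcal A=(1,\Psi_*)^2/(\Psi_*,\Psi_*)$, with $\Psi_*$ given by Eq.~\eqref{eq_sol}. For $\Theta=0$ one has $\mathcal A=1$. Both $w$ and $\mathcal A$ extend holomorphically to a neighborhood of $\PP$ among complex diagonal sources, where Eq.~\eqref{eq_main} holds locally uniformly.}
\medskip

The last statement implies that every derivative of $L^{-1}\log Z_L$ with respect to the diagonal source converges, on $\PP$, to the corresponding derivative of $w$. The rest of this section proves the theorem.

\subsection{The boundary problem\label{sec_bvp}}

On $\mathbb R^2$, let $\mathcal I(r)$ equal $I_F$ for $r<1$ and $I_B$ for $r>1$. Define
\begin{equation}
\mathcal S=\min_{\vartheta\in H^1(\mathbb R^2)}\frac1{8\pi}\int {\rm d}^2r\left[\tfrac12|\nabla\vartheta|^2+8\mathcal I\,(\cosh\theta-1)\right],\qquad \theta=\vartheta-\Theta\,\mathbf 1_{r<1}.
\label{eq_S}
\end{equation}
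The functional is strictly convex and coercive, and truncating $\vartheta$ to $[0,\Theta]$ does not increase it. So the minimizer is unique, radial, and takes values in $[0,\Theta]$. It is $C^1$, belongs to $H^2(\mathbb R^2)$, and solves $\nabla^2\vartheta=8\mathcal I\sinh\theta$. With $I=\mathcal I r^2$, this is Eqs.~\eqref{eq_sG} and \eqref{eq_match}, and $\theta_F\le0\le\theta_B$. The difference of two solutions vanishes by the maximum principle.

Put $\nu=\dot\theta/2$, so that $\dot\nu=I\sinh\theta$. We write ${\rm I}_p$ and ${\rm K}_p$ for the modified Bessel functions. Comparison with the linear equation gives $\theta_B\le C\,{\rm K}_0(\rho)$, and
\begin{equation}
\nu_F(I)=\int_0^I\sinh\theta_F\,{\rm d}I',\qquad \nu_B(I)=-\int_I^\infty\sinh\theta_B\,{\rm d}I' .
\end{equation}
Thus $\nu_F=O(I)$, while $\theta_B$ and $\nu_B$ are exponentially small in $\rho$. The common value $\nu_F(I_F)=\nu_B(I_B)$ is non-zero when $\Theta>0$.

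The linearization $-\nabla^2+8\mathcal I\cosh\theta$ is invertible from $H^2(\mathbb R^2)$ to $L^2(\mathbb R^2)$. By the implicit function theorem, $w$ is holomorphic in $(I_F,I_B,\Theta)$ near the real values considered. It is even in $\Theta$, hence holomorphic in $J$ near $\PP$, including at $\Theta=0$.

\subsection{Two linear problems}

To a solution of Eq.~\eqref{eq_sG} we attach the equation
\begin{equation}
\ddot h=\left[I(z+\cosh\theta)+\nu^2\right]h .
\label{eq_lin}
\end{equation}

For $\theta=\theta_F$ and $z=y$, let $g$ be the solution that tends to $1$ as $I\to0$. The bracket is $O(I)$, so the Volterra series converges and $g$ is entire in $y$. Moreover, $g-1$, $\dot g$ and $\partial_yg$ are $O(I)$.

For $\theta=\theta_B$ and $z=x$, let $f$ be the solution asymptotic to $f^0={\rm K}_0(2\sqrt{I(x+1)})$ as $I\to\infty$. The function $f^0$ solves Eq.~\eqref{eq_lin} with $\theta=0$, and the perturbation $I(\cosh\theta_B-1)+\nu_B^2$ is exponentially small in $\rho$. The Volterra equation for $f/f^0$ has a kernel bounded uniformly in $\re x>0$ and $I\ge I_B$. Hence $f/f^0$ is bounded and holomorphic in $\re x>0$, and $f/f^0-1$ is exponentially small in $\rho$, together with its derivatives. In particular, $f$ and $\dot f$ decay rapidly as $x\to\infty$, with all their $x$-derivatives.

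Both $h=f$ and $h=g$ satisfy
\begin{equation}
\begin{split}
(z^2-1)\,\partial_zh&=\nu\sinh\theta\;h+(z-\cosh\theta)\,\dot h,\\
(z^2-1)(\partial_z\dot h-Ih)&=\nu^2(z+\cosh\theta)\,h-\nu\sinh\theta\;\dot h .
\end{split}
\label{eq_lax}
\end{equation}
To see this, let $\mathcal R$ be the difference of the two sides of the first line. Differentiating with $\dot\nu=I\sinh\theta$ shows that $\dot{\mathcal R}$ is the difference of the two sides of the second line, and that $\mathcal R$ solves Eq.~\eqref{eq_lin}. For $g$, we have $\mathcal R\to0$ as $I\to0$. For $f$, we have $\mathcal R/f^0\to0$ as $I\to\infty$, because $(x+1)\partial_xf^0=\dot f^0$. In each case only the zero solution behaves in this way.

From now on $f$ and $\theta_B$ are evaluated at $I_B$, and $g$ and $\theta_F$ at $I_F$. The symbol $\nu$ denotes the common value of $\nu_B$ and $\nu_F$ there. On the strip the bracket in Eq.~\eqref{eq_lin} is non-negative, so
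\begin{equation}
f>0,\qquad \dot f<0,\qquad g>0,\qquad \dot g\ge0 .
\label{eq_signs}
\end{equation}
Differentiating Eq.~\eqref{eq_lin} in $z$ also gives
\begin{equation}
W_B\equiv\dot f\,\partial_xf-f\,\partial_x\dot f=\int_{I_B}^\infty f^2\,{\rm d}I>0,\qquad
W_F\equiv g\,\partial_y\dot g-\dot g\,\partial_yg=\int_0^{I_F}g^2\,{\rm d}I>0 .
\label{eq_W}
\end{equation}

\subsection{The eigenfunction\label{sec_eig}}

Let $\Theta>0$, so that $\nu\ne0$. For $\eps=\pm$, define holomorphic functions $f_\eps$ and $p_\eps$ by
\begin{equation}
f_\eps=\dot f+\eps\nu f,\qquad \partial_xf_\eps=I_Bf+\eps\nu\,p_\eps .
\label{eq_fp}
\end{equation}
Equation \eqref{eq_lax} gives the first of the following relations. The second is its inverse and the third is its derivative:
\begin{equation}
\begin{gathered}
(x^2-1)p_\eps=xf_\eps-e^{\eps\theta_B}f_{-\eps},\qquad f_\eps=xp_\eps+e^{\eps\theta_B}p_{-\eps},\\
(x^2-1)\partial_xp_\eps+xp_\eps=\eps\nu f_\eps+e^{\eps\theta_B}p_{-\eps}+I_B(x-e^{\eps\theta_B})f .
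\end{gathered}
\label{eq_rel1}
\end{equation}
Let $T_B=\ell_x-I_B(x-\cosh\theta_B)-\nu^2$. Using $p_++p_-=2\partial_xf$, we get
\begin{equation}
T_Bf=\dot f,\qquad T_Bf_\eps=\eps\nu f_\eps+2I_Bxf,\qquad (T_B+2x\partial_x+2)\,p_\eps=\eps\nu p_\eps+2I_Bf .
\label{eq_rel2}
\end{equation}
The last identity follows by differentiating the middle one. Define $g_\eps$, $q_\eps$ and $T_F$ in the same way from $(g,y,I_F,\theta_F)$. They obey the same relations. For $\lambda=w$ we have $T=T_B-T_F$, because $\nu$ is the same in the two sectors.

Set
\begin{equation}
\beta_\eps=\tfrac14\big(e^{-\eps\Theta}-1\big),\qquad M=\sum_\eps\beta_\eps f_\eps g_{-\eps},\qquad N_\eps=I_Bf g_{-\eps}+I_Ff_\eps g .
\end{equation}
We define $\Psi_*$ by the coefficients
\begin{equation}
\psi_0=f\dot g-\dot fg,\qquad \psi_{A,R}=\delta_{A,R}\,d\,fg-M,\qquad k=\sum_\eps\beta_\eps p_\eps q_{-\eps},\qquad \phi_2=-\sum_\eps\beta_\eps N_\eps ,
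\label{eq_sol}
\end{equation}
and claim that they solve Eqs.~\eqref{eq_sys} with $\lambda=w$.

For any pair of quantities $Z_\pm$, write $\{Z_\eps\}=e^{\eps\theta_B}Z_{-\eps}+e^{-\eps\theta_F}Z_\eps$. The jump condition gives $\beta_\eps e^{\eps\theta_B}=-\beta_{-\eps}e^{\eps\theta_F}$, so that
\begin{equation}
\sum_\eps\beta_\eps\{Z_\eps\}=0 .
\label{eq_cancel}
\end{equation}
Substituting Eqs.~\eqref{eq_fp}--\eqref{eq_rel2} yields
\begin{equation}
\begin{split}
T(fg)&=-\psi_0,\\
\KK(f_\eps g_{-\eps})&=-2(xy-1)N_\eps-2\nu\,\{\eps f_\eps g_\eps\},\\
\KK_1(p_\eps q_{-\eps})&=-2N_\eps+2\,\{(\eps\nu-1)p_\eps q_\eps+I_Bfq_\eps+I_Fp_\eps g\},\\
TN_\eps&=-b\,f_\eps g_{-\eps}+2I_FI_B\,d\,fg .
\end{split}
\label{eq_prod}
\end{equation}
Sum the last three lines with the weights $\beta_\eps$. By Eqs.~\eqref{eq_cancel} and \eqref{eq_dd}, and since $\beta_++\beta_-=\sinh^2(\Theta/2)$,
\begin{equation}
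\KK M=2(xy-1)\phi_2,\qquad \KK_1k=2\phi_2,\qquad T\phi_2=bM-2\delta_A\delta_R\,d\,fg .
\end{equation}
Together with $\KK(d\,fg)=-d^2\psi_0$, these are Eqs.~\eqref{eq_EA}, \eqref{eq_Ek} and \eqref{eq_E2}.

For the remaining equation, put $E=-\sum_\eps\beta_\eps e^{\eps\theta_B}f_{-\eps}g_{-\eps}$. Apply the second line of Eq.~\eqref{eq_prod} to $2\nu\psi_0=\sum_\eps\eps f_\eps g_{-\eps}$, and the first relation of Eq.~\eqref{eq_rel1} to $k$. This gives
\begin{equation}
\KK\psi_0=-2b(xy-1)fg+4E,\qquad |s|^2k=d\,E-(xy-1)M .
\label{eq_kE}
\end{equation}
Since $\psi_A+\psi_R=b\,d\,fg-2M$, Eq.~\eqref{eq_E0} follows.

Appendix \ref{app_smooth} shows that $\Psi_*$ is a smooth superfunction, including at $Q=\Lambda$. Hence $\HH\Psi_*=w\Psi_*$. Equation \eqref{eq_signs} gives $\psi_0>0$, and Appendix \ref{app_cone} proves
\begin{equation}
\psi_0\psi_2-\psi_A\psi_R-|s|^2k^2\ \ge\ 2\sinh^2(\Theta/2)\;d\;W_BW_F .
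\label{eq_pos}
\end{equation}
Dividing by $d$ and approaching $o$, we find in particular $\phi_2(o)>0$.

\subsection{The leading eigenvalue}

We show that an admissible solution with $\re\lambda\ge w$ must have $\lambda=w$, and is unique up to a factor.

\subsubsection{Sources with $\Theta>0$}

Associate with a solution the vector $\phi=(\phi_0,\phi_2,\phi_A,\zeta)=(\psi_0,\psi_2,\psi_A,sk)/d$. Call the solution real if $\psi_0$, $\psi_2$, $k$ are real and $\psi_R=\psi_A^*$. Then $\phi$ takes values in $\mathbb R^2\times\mathbb C^2\simeq\mathbb R^6$. A general solution takes values in the complexification of this space. On $M_0\setminus\{o\}$, Eqs.~\eqref{eq_sys} become
\begin{equation}
(\Delta_0+V+\mathsf B)\phi=\lambda\phi ,
\label{eq_vec}
\end{equation}
where $\Delta_0$ is the scalar Laplacian of $M_0$ and $\mathsf B$ is the real-linear map
\begin{equation}
\begin{aligned}
(\mathsf B\phi)_0&=\frac4{d^2}\re\big[(xy-1)\phi_A-s^*\zeta\big],&\qquad (\mathsf B\phi)_2&=2d\re(\delta_A^*\phi_A),\\
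(\mathsf B\phi)_A&=\frac{2(xy-1)}{d^2}\phi_2+\delta_Ad\,\phi_0,& (\mathsf B\phi)_\zeta&=-\frac{2s}{d^2}\phi_2 .
\end{aligned}
\end{equation}
Consider the Lorentzian form $\QQ(\phi)=\phi_0\phi_2-|\phi_A|^2-|\zeta|^2$ and its polarization $\QQ(\cdot,\cdot)$. Direct substitution gives
\begin{equation}
\QQ(\phi,\mathsf B\phi)=0 .
\label{eq_lorentz}
\end{equation}
Let $\CC=\{\QQ\ge0,\ \phi_0\ge0,\ \phi_2\ge0\}$. By Eq.~\eqref{eq_pos}, the vector $\Phi$ associated with $\Psi_*$ lies in the interior of $\CC$ at every point other than $o$.

Now take a non-zero admissible solution $\phi$ with $\lambda=w+\alpha+i\omega$ and $\alpha\ge0$. If $\omega=0$, we may assume that it is real. For $C\ge0$, the function $v=C\Phi-\re(e^{i\omega\tau}\phi)$ is periodic or constant in $\tau$, and
\begin{equation}
\partial_\tau v=(\Delta_0+V+\mathsf B-w-\alpha)v+\alpha C\Phi .
\label{eq_v}
\end{equation}

\emph{Step 1: large $x$.} Let $e=(1,x^2,0,0)$. Then
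\begin{equation}
(w+\alpha-\Delta_0-V-\mathsf B)e=\big(I_Bx+O(1),\ I_Bx^3+O(x^2),\ O(x),\ O(x)\big),
\label{eq_barrier}
\end{equation}
which lies in the interior of $\CC$ for $x\ge x_0$, with some $x_0>1$. We claim that if $v\in\CC$ at $x=x_0$ for all $\tau$, then $v\in\CC$ for all $x\ge x_0$.

Suppose not. Since $v\to0$ at infinity, there is a smallest $\varepsilon>0$ such that $\tilde v=v+\varepsilon e\in\CC$ throughout this region. Then $\tilde v$ touches $\partial\CC$ at some point with $x>x_0$. Choose a non-zero linear form $l$, non-negative on $\CC$, with $l(\tilde v)=l(\mathsf B\tilde v)=0$ at that point. If $\tilde v\ne0$ there, $l=\QQ(\tilde v,\cdot)$ works by Eq.~\eqref{eq_lorentz}; otherwise any non-negative form does. The function $l(\tilde v)$ has a minimum at that point, so $(\partial_\tau-\Delta_0)l(\tilde v)\le0$. Equations \eqref{eq_v} and \eqref{eq_barrier} make the same quantity positive, a contradiction.

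\emph{Step 2: choice of $C$.} At $o$, the functions $d\,\Phi_0$ and $\Phi_2$ have positive limits. The function $d\,\phi_0$ and all the other components of $\Phi$ and $\phi$ are bounded. So there is a smallest $C\ge0$ such that $v\in\CC$ for $x\le x_0$ and all $\tau$. By Step 1, $v\in\CC$ everywhere. If $C=0$ for both $\phi$ and $-\phi$, then $\phi=0$. We may therefore assume $C>0$.

\emph{Step 3: a dichotomy.} On the interior of $\CC$, the function $\sqrt\QQ$ is concave, homogeneous of degree one, and increasing along $\CC$. With Eqs.~\eqref{eq_lorentz} and \eqref{eq_v}, this shows that $h=\sqrt{\QQ(v+\varepsilon\Phi)}$ satisfies, for $\varepsilon>0$,
\begin{equation}
\partial_\tau h\ge(\Delta_0+V-w-\alpha)h\qquad\text{on }M_0\setminus\{o\}.
\end{equation}
Compare $h$ with the Dirichlet solutions on domains exhausting $M_0\setminus\{o\}$. A point has zero capacity in four dimensions, so $h(\tau)\ge e^{(\tau-\tau')(\Delta_0+V-w-\alpha)}h(\tau')$ for $\tau>\tau'$. The kernel of this semigroup is continuous and strictly positive on all of $M_0$. Let $\varepsilon\to0$ and use periodicity. Either $\QQ(v)$ vanishes identically, or it is bounded below by a positive constant on $\{x\le x_0\}\setminus\{o\}$, for all $\tau$.

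\emph{Step 4: the second alternative is impossible.} In that case $v_2\ge\QQ(v)/v_0\ge c'd$ near $o$, with $c'>0$. Suppose that $v_2(\tau,o)=0$ for some $\tau$. This is a minimum of the smooth function $v_2$, and $(\mathsf Bv)_2$ vanishes at $o$. So Eq.~\eqref{eq_v} gives $\Delta_0v_2\le0$ there. The Hessian of $v_2$ then vanishes, and $v_2/d\to0$ at $o$, a contradiction. Thus $v_2(\tau,o)>0$ for all $\tau$.

Next, let $a(\tau)\ge0$ be the value of $d\,v_0$ at $o$. Equation \eqref{eq_origin}, applied to $\phi$ and $\Phi$, gives
\begin{equation}
\partial_\tau a\ge(b-w-\alpha)\,a+2v_2(\tau,o).
\end{equation}
Hence $a$ cannot vanish either. By compactness, $v-\varepsilon\Phi\in\CC$ on $x\le x_0$ for some $\varepsilon>0$. This contradicts the choice of $C$.

\emph{Step 5: the first alternative forces $v=0$.} Apply $\partial_\tau-\Delta_0$ to the identity $\QQ(v)=0$. In an orthonormal frame of $M_0$, this gives
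\begin{equation}
\sum_i\QQ(\nabla_iv)=\alpha C\,\QQ(v,\Phi).
\end{equation}
Suppose that $v\ne0$ on an open set. There $\QQ(v,\Phi)>0$. Each $\nabla_iv$ is orthogonal to the null vector $v$, so $\QQ(\nabla_iv)\le0$, with equality only if $\nabla_iv$ is parallel to $v$. Hence $\alpha=0$, and all spatial derivatives of $v$ are parallel to $v$.

The derivative with respect to the phase of $s_F$ is $(0,0,0,iv_\zeta)$. It is parallel to a non-zero null vector only if $v_\zeta=0$. The $\zeta$ component of Eq.~\eqref{eq_v} now gives $v_2=0$. Then $\QQ(v)=0$ gives $v_A=0$, and the $A$ component of Eq.~\eqref{eq_v} gives $\delta_Av_0=0$. Since $\Theta>0$, we have $\delta_A\ne0$, which contradicts $v\ne0$.

We conclude that $\re(e^{i\omega\tau}\phi)=C\Phi$ for all $\tau$. So $\omega=0$, $\phi=C\Phi$ and $\lambda=w$.

\subsubsection{Physical sources}

For $\Theta=0$ we have $\delta_A=\delta_R=w=0$ and $V=-\gamma d$. Let $\re\lambda\ge0$. A bounded, rapidly decaying solution of $(\Delta_0-\gamma d)h=\lambda h$ on $M_0\setminus\{o\}$ extends across $o$. It then vanishes, because $\Delta_0-\gamma d$ is negative definite.

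This applies first to $\phi_2$, and then to $\psi_A/d$, $\psi_R/d$ and $sk/d$. If $\psi_0(o)=0$, it applies to $\psi_0/d$ too. A non-zero solution therefore has $\psi_0(o)\ne0$ and is determined by this number. Equation \eqref{eq_origin} then gives $\lambda=0$. Finally, $0$ is an eigenvalue: it is a limit of the eigenvalues found for $\Theta>0$, and the resolvent depends continuously on $J$. We call $\Psi_*$ its eigenfunction with $\psi_0(o)=1$.

\subsubsection{End of the proof}

For every $J\in\PP$, Eq.~\eqref{eq_int} gives
\begin{equation}
(1,\Psi_*)=\psi_0(o)+\iint\frac{\psi_2}{d^2}>0,\qquad
(\Psi_*,\Psi_*)=\psi_0(o)^2+2\iint\frac{\psi_0\psi_2+|\psi_A|^2+|s|^2k^2}{d^2}>0 .
\end{equation}
Both equal $1$ when $\Theta=0$. A Jordan vector, $(\HH-w)\Psi=\Psi_*$, would give $(\Psi_*,\Psi_*)=0$ by symmetry of $\HH$. So $w$ is algebraically simple, with spectral projection $\Psi_*(\Psi_*,\cdot)/(\Psi_*,\Psi_*)$.

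The spectrum is discrete and lies in a sector, so the real parts of the other eigenvalues stay a positive distance below $w$. Writing $Z_L=(e^{\HH}1,e^{(L-2)\HH}e^{\HH}1)$ now gives Eq.~\eqref{eq_main}.

Under a small complex change of $J$, the simple eigenvalue and its projection vary holomorphically, and the gap persists \cite{Kato}. This eigenvalue agrees with the function $w$ of Sec.~\ref{sec_bvp} on $\PP$. Since $\PP$ is open in a real form of the space of sources, the two agree nearby. This proves the theorem. \hfill$\square$

\section{Recovering and extending known results\label{sec_old}}

By Eq.~\eqref{eq_sG}, $\partial_I[I(\cosh\theta-1)-\nu^2]=\cosh\theta-1$. Integrating in each sector and using the matching of $\nu$, we find
\begin{equation}
w-b=\int_0^{I_F}(\cosh\theta_F-1)\,{\rm d}I+\int_{I_B}^\infty(\cosh\theta_B-1)\,{\rm d}I=\left(I_F\partial_{I_F}+I_B\partial_{I_B}\right)\mathcal S .
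\label{eq_wS}
\end{equation}
Here $\mathcal S$ is the minimum \eqref{eq_S}, and the derivatives are taken at fixed $\Theta$.

\subsection{Poisson statistics}

Replace $J\in\PP$ by $\kappa J$ with $\kappa>0$, which leaves $\Theta$ unchanged. Then $\mathcal S$ is a minimum of affine functions of $\kappa$, hence concave, and $w(\kappa J)/\kappa=b+\partial_\kappa\mathcal S$ is non-increasing. The trial function $\vartheta=0$ gives $\partial_\kappa\mathcal S\le\mathcal S/\kappa\le I_F(\cosh\Theta-1)$. Therefore, on all of $\PP$,
\begin{equation}
I_F-I_B\ \le\ w\ \le\ I_F\cosh\Theta-I_B=\frac{I_F^2-I_B^2-i_1}{2I_B}.
\end{equation}

As $\kappa\to0$, the minimizer satisfies $\int|\nabla\vartheta|^2=O(\kappa)$ and $\int_{r>1}\vartheta^2=O(1)$. So $\vartheta\to0$ in $L^2_{\rm loc}$, and $w(\kappa J)/\kappa$ tends to the upper bound. This bound equals the principal value of $\pi^{-1}\int{\rm d}t\,\big(|z_F-t|^2/|z_B-t|^2-1\big)$, which is the rate for independent levels of density $1/\pi$. We thus recover the Poisson statistics of a localized wire at small energy scales, and find that the rate departs from it monotonically.

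\subsection{Spectral form factor and higher cumulants}

Put $\rho_{F,B}=\sqrt{8I_{F,B}}$ and $\mathcal W=\rho_F{\rm I}_1(\rho_F){\rm K}_0(\rho_B)+\rho_B{\rm K}_1(\rho_B){\rm I}_0(\rho_F)$. For small $\Theta$ one has $\theta=\Theta\,\theta^{(1)}+O(\Theta^3)$, with
\begin{equation}
\theta_F^{(1)}=-\frac{\rho_B{\rm K}_1(\rho_B)}{\mathcal W}\,{\rm I}_0(\rho),\qquad
\theta_B^{(1)}=\frac{\rho_F{\rm I}_1(\rho_F)}{\mathcal W}\,{\rm K}_0(\rho).
\end{equation}
Since $\mathcal S$ is stationary, this determines it through fourth order:
\begin{equation}
\mathcal S=\Theta^2\,\frac{\rho_F\rho_B\,{\rm I}_1(\rho_F){\rm K}_1(\rho_B)}{8\mathcal W}
+\frac{\Theta^4}{96}\left[\int_0^{\rho_F}\big(\theta_F^{(1)}\big)^4\rho\,{\rm d}\rho+\int_{\rho_B}^\infty\big(\theta_B^{(1)}\big)^4\rho\,{\rm d}\rho\right]+O(\Theta^6).
\label{eq_exp}
\end{equation}

At the physical source, the first term together with Eqs.~\eqref{eq_dd} and \eqref{eq_wS} gives
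\begin{equation}
\frac{\partial^2w}{\partial\delta_A\partial\delta_R}=-4\,\partial_\gamma\Big[{\rm I}_0(\sqrt{8\gamma})\,{\rm K}_0(\sqrt{8\gamma})\Big]=2\int_0^\infty {\rm d}t\,e^{-\gamma t}\,e^{-4/t}\,{\rm I}_0(4/t).
\end{equation}
The function $e^{-4/t}{\rm I}_0(4/t)$ is the one found by Micklitz, M\"uller and Altland, with their Heisenberg time equal to $2$ in our units \cite{MMA}. It is the spectral form factor of the long wire \cite{Mi,MM}. At the same source, $f$ and $g$ become Bessel functions, and $f\dot g-\dot fg$ is proportional to the zero mode of Ref.~\cite{SO}.

Since $\Theta^2$ is of second order in the deviation from the physical source, Eqs.~\eqref{eq_wS} and \eqref{eq_exp} give the Taylor expansion of $w$ through fifth order. This provides all cumulants per unit length, up to that order, of the integrated diagonal entries of $Q$. Higher orders follow by iterating Eq.~\eqref{eq_sG}.

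\section{Discussion\label{sec_disc}}

The exact solvability found in Ref.~\cite{RB} extends to the long wire, for the sources in $\PP$ and near it. In zero dimensions the angle $\Theta$ multiplies an elementary function. In one dimension it is the jump between two Painlev\'e III functions, one for the compact sector and one for the non-compact sector.

Several questions are not settled here. The construction of Sec.~\ref{sec_eig} needs only $I_F,I_B,\Theta>0$, so $w$ is also an exact eigenvalue for $0<i_1<(I_F-I_B)^2$. The Lorentz cone is not available there, and we have proved that $w$ is the leading eigenvalue only near $\PP$. We have not determined the other eigenvalues, which are needed at finite $L$. Our statements concern the sigma model itself, and not its derivation from a microscopic Hamiltonian. The Bethe lattice, also mentioned in Ref.~\cite{RB}, is not treated.

\appendix

\section{Smoothness of $\Psi_*$\label{app_smooth}}

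Efetov's coordinates degenerate at $o$, so we express $\Psi_*$ through polynomials in $Q$. Besides $X$ and $Y$, we use
\begin{equation}
\begin{gathered}
d(n-m)=X-X',\qquad d^2(n+m)=Q^{AA}_{FB}Q^{AA}_{BF}+Q^{RR}_{FB}Q^{RR}_{BF},\qquad d^2nm=-\tfrac12(X-X')^2,\\
\Sigma\equiv G-XX'+1=(xy-1)(n+m)-\chi+2y\,d\,nm .
\end{gathered}
\end{equation}
The coefficients \eqref{eq_sol} are holomorphic near the strip. With $\partial=\partial_x+\partial_y$, one has $F(X,Y)=F+dn\,\partial F$ for any such function. Hence
\begin{equation}
\Psi_*-\psi_0(X,Y)+k(X,Y)\,\Sigma=r_An+r_Rm+r_2\,nm,
\label{eq_rem}
\end{equation}
where
\begin{equation}
r_A=\psi_A-d\,\partial\psi_0+(xy-1)k,\qquad r_R=\psi_R+(xy-1)k,\qquad r_2=d\,[\phi_2+2yk+(xy-1)\partial k].
\end{equation}

By Eq.~\eqref{eq_sol}, $d$ divides $r_A-r_R$. Next, $x^2-1\equiv y^2-1\equiv xy-1$ modulo $d$. So Eq.~\eqref{eq_E0} reads $(xy-1)(r_A+r_R)\equiv0$ modulo $d^2$. As $xy-1$ is prime to $d$, it follows that $d^2$ divides $r_A+r_R$. In the same way, Eq.~\eqref{eq_Ek} taken modulo $d$ shows that $d^2$ divides $r_2$.

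The right side of Eq.~\eqref{eq_rem} is therefore $F_1\,d(n-m)+F_2\,d^2(n+m)+F_3\,d^2nm$, with holomorphic $F_i(x,y)$. Replacing the arguments $(x,y)$ by $(X,Y)$ only changes $F_3$ by a holomorphic function. Thus $\Psi_*$ is a finite sum of polynomials in $Q$ times holomorphic, rapidly decaying functions of $(X,Y)$. It is smooth and lies in the domain of $\HH$.

\section{Proof of Eq.~\eqref{eq_pos}\label{app_cone}}

By continuity it suffices to take $x>1$ and $|y|<1$. Put $c_0=\sinh^2(\Theta/2)$ and
\begin{equation}
a_\pm=\tfrac12\big(e^{-\theta_B/2}f_+\pm e^{\theta_B/2}f_-\big),\quad
a'_\pm=\tfrac12\big(e^{-\theta_F/2}g_+\pm e^{\theta_F/2}g_-\big),\quad
P_\pm=\frac{a_\pm^2}{x\pm1},\quad P'_\pm=\frac{a_\pm'^{\,2}}{1\pm y}.
\end{equation}
The four quantities $P_\pm$, $P'_\pm$ are non-negative. Equation \eqref{eq_fp} gives $W_B=\frac12(f_+p_-+f_-p_+)-I_Bf^2$, and the same formula gives $-W_F$ in the other sector. With Eq.~\eqref{eq_rel1}, we obtain
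\begin{equation}
\begin{aligned}
I_Bf^2&=P_+-P_--W_B,&\qquad f_+f_-&=(x+1)P_+-(x-1)P_-,\\
I_Fg^2&=P'_++P'_-+W_F,& g_+g_-&=(1+y)P'_+-(1-y)P'_- .
\end{aligned}
\label{eq_PW}
\end{equation}

Call $\Pi$ the left side of Eq.~\eqref{eq_pos}. By Eqs.~\eqref{eq_sol} and \eqref{eq_dd},
\begin{equation}
\Pi=d\,(\psi_0\phi_2+bfgM)-c_0I_FI_B\,d^2f^2g^2-\big(M^2+|s|^2k^2\big).
\end{equation}
Since $\psi_0=fg_\eps-f_\eps g$ for either sign of $\eps$,
\begin{equation}
\psi_0\phi_2+bfgM=c_0\big(I_Fg^2f_+f_--I_Bf^2g_+g_-\big).
\end{equation}
Writing $\beta_\eps=-\frac\eps2\sqrt{c_0}\,e^{-\eps\Theta/2}$ gives $M+E=-2\sqrt{c_0}\,a_-a'_+$ and $M-E=2\sqrt{c_0}\,a_+a'_-$. Equation \eqref{eq_kE} then yields
\begin{equation}
\frac{M^2+|s|^2k^2}{d}=\frac{(M+E)^2}{2(x-1)(1+y)}+\frac{(M-E)^2}{2(x+1)(1-y)}=2c_0\big(P_-P'_++P_+P'_-\big).
\end{equation}

Insert Eq.~\eqref{eq_PW}. The terms free of $W_B$ and $W_F$ cancel, leaving
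\begin{equation}
\frac{\Pi}{c_0\,d}=W_B\big(xI_Fg^2+P'_+-P'_-\big)+W_F\big(yI_Bf^2+P_++P_-\big).
\end{equation}
By Eq.~\eqref{eq_PW} and $x\ge1$, the first bracket is at least $W_F$. Since $y\ge-1$, the second is at least $W_B$. This proves Eq.~\eqref{eq_pos}.

\end{document}
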